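# Weighted Bipartite Matching and Unit Capacity Flows without Cycle Canceling

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldberg, Kaplan, Hed, and Tarjan showed that a maximum weight matching in a bipartite graph can be found in $O(\sqrt r\,m\log C)$ time. Here $r$ is the size of the smaller side, $m$ is the number of edges, and the weights are integers of absolute value at most $C$, where $C\ge 2$. Their proof combines a blocking flow algorithm with a separate cycle canceling algorithm.

We give a short, self-contained proof in which one augmenting path procedure does all the work. A rounding step replaces cycle canceling: if approximate potentials are rounded to integers with a suitable common shift, only $O(\sqrt r)$ arcs violate exact optimality. The same algorithm yields their bounds for assignment problems and for minimum cost flow with unit arc or vertex capacities.

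**Keywords and phrases** bipartite matching, minimum cost flow, cost scaling, rounding of potentials

## 1 Introduction

In the *unit capacity minimum cost flow (UMCF)* problem we seek a cheapest circulation in a directed graph with $n$ vertices and $m$ arcs of capacity one. Costs are integers of absolute value at most $C$, where $C\ge2$. Three matching problems reduce to UMCF. Given a bipartite graph with such integer weights, the *weighted bipartite matching (WBM)* problem asks for a heaviest matching. The *assignment (AS)* problem asks for a heaviest perfect matching, and the *imperfect assignment (IAS)* problem for a heaviest matching with exactly $F$ edges. We write $r$ for the size of the smaller side.

Gabow and Tarjan [6] solved WBM and AS in $O(\sqrt n\,m\log(nC))$ time. For WBM, Duan, Pettie, and Su [4] obtained $O(\sqrt n\,m\log C)$, and Ramshaw and Tarjan [14] obtained $O(\sqrt r\,m\log(rC))$. Goldberg, Kaplan, Hed, and Tarjan [9] (see also [8]) improved on both with the bound $O(\sqrt r\,m\log C)$, as part of a unified treatment of UMCF. Continuous optimization now gives almost-linear and randomized near-linear time [2, 16], but by much longer arguments that do not yield this bound for small $r$.

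To get $\log C$ rather than $\log(rC)$, the algorithm of [9] stops scaling when the error per arc is about $1/\sqrt r$. The solution must then be made exact in $O(\sqrt r\,m)$ time. Both [4] and [9] do this with a second algorithm, built on a chain-or-antichain argument like that of Goldberg [7]. In [9] it cancels admissible cycles, contracts zero-cost components, and eliminates long chains under a modified length function.

We show that the second algorithm is unnecessary. We round the potentials to integers, using the best of $k=\lceil\sqrt r\rceil$ common shifts. Only the $O(r)$ arcs that carry flow can become violated, and each for just one shift. So the best shift leaves $O(\sqrt r)$ violations, and the procedure used for scaling repairs them with $O(\sqrt r)$ shortest paths. Our analysis also dispenses with the special starting potentials of [9], its transformation of potentials between scales, and the acyclicity of the admissible graph.

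One deterministic algorithm gives the following bounds of [9]:

- $O(\sqrt r\,m\log C)$ for WBM. This is the main theorem (Theorem 7).
- $O(\sqrt F\,m\log(FC))$ for IAS and $O(\sqrt n\,m\log(nC))$ for AS.
- $O(\lambda m\log(nC))$ for UMCF, where $\lambda=\sqrt m$ in general, $\lambda=n^{2/3}$ without parallel arcs, and $\lambda=\sqrt n$ with unit vertex capacities.

Section 3 analyzes the procedure, Section 4 adds scaling and rounding, and Section 5 derives the bounds. For completeness, Section 5.4 recovers Goldberg's shortest path bound, which [9] also rederives. There we follow Goldberg's argument, and nothing else depends on it. We do not give a cycle canceling algorithm, nor treat the larger capacities announced in [9].

Most ingredients are known. Our procedure is the blocking flow method of Goldberg and Tarjan [10] with the one-sided tolerance of [6], in a form close to that of Karczmarz and Sankowski [12]. The inequality behind Lemma 2 corresponds to Lemma 3 of [9]. The path counts go back to [5, 11, 13], and the range of scales is that of [4, 9]. Rounding with a common threshold is a standard device [1]. Valencia and Vargas [15] used it to turn assignment prices with error at most $1/(n+1)$ into exact ones, which is essentially the case $k>n$ of Lemma 5. The step that we have not found in earlier work is to round much sooner and repair the few resulting violations.

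## 2 Definitions and Notation

Graphs may have parallel arcs. We delete isolated vertices, so $n\le 2m$. Arithmetic on $O(\log(nC))$-bit integers takes constant time. A *path* repeats no vertex, and a *trail* repeats no arc.

A *pseudoflow* in $G=(V,E)$ is a set $f\subseteq E$, the arcs that carry flow. Let $e_f(v)$ be the number of arcs of $f$ entering $v$ minus the number leaving $v$. The vertex $v$ is an *excess* if $e_f(v)>0$ and a *deficit* if $e_f(v)<0$. The *total excess* is the sum of the positive values $e_f(v)$. If it is zero, $f$ is a *circulation*. The *residual graph* $G_f$ is $G$ with the arcs of $f$ reversed. To *flip* an arc of $G_f$ is to add the corresponding arc of $G$ to $f$, or to remove it if it is already there.

Given integer costs $c$ and integer *potentials* $p$, the *reduced cost* of $e=(v,w)$ is $c_p(e)=c(e)-p(v)+p(w)$. Given also a *toll* $\tau\in\{0,1\}$, the arc of $G_f$ corresponding to $e$ has *length*

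$$c_p(e)\ \text{ if } e\notin f,\qquad\qquad \tau-c_p(e)\ \text{ if } e\in f .$$

We use three properties.

- **(P1)** Flipping an arc reverses it, changes its length from $\ell$ to $\tau-\ell$, and moves one unit of $e_f$ from its tail to its head.
- **(P2)** Adding $d$ to $p$ adds $d(w)-d(v)$ to the length of each arc $(v,w)$ of $G_f$.
- **(P3)** If $\tau=0$ and no length is negative, then a circulation $f$ has minimum cost.

The first two are immediate. In (P3), $f$ contains every arc of negative reduced cost and none of positive reduced cost. So it minimizes the total reduced cost, which on circulations equals the total cost.

For an integer $L\ge1$, an *$L$-bundle* is a set of arc-disjoint paths such that, in their union, no first vertex of a path can reach a last vertex of a path by fewer than $L$ arcs. In particular, each path has at least $L$ arcs. For a circulation $g$, let $\beta_g(L)$ be the largest number of paths in an $L$-bundle of $G_g$.

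## 3 Pseudoflow Framework

Algorithm 1 updates $f$ and $p$ in place. In this section we fix one call. We assume that initially $f$ is a circulation $g$ and every length is at least $-a$, for an integer $a\ge1$. A *round* is an iteration of the outer loop.

**Algorithm 1** Removing negative lengths.

```
function REFINE(c, τ)
    flip every arc of negative length
    while there is an excess do
        δ(v) ← distance in G_f from the set of excesses to v, for all v
        Δ ← minimum of δ over the deficits
        p(v) ← p(v) + max(0, Δ − δ(v)), for all v                 (raise)
        while a zero-length trail of arcs not yet flipped in this round
              leads from an excess to a deficit do flip it        (augment)
```

At any time, let $H$ be the subgraph of $G_f$ formed by the arcs on which $f$ and $g$ differ. The reverse of $H$ is a subgraph of $G_g$. Flipping all of $H$ would restore $g$, so by (P1) the out-degree of $v$ in $H$ minus its in-degree is $e_f(v)$. Path decomposition gives the following.

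> $(\ast)$ If the total excess is $x$, then $H$ contains $x$ arc-disjoint paths from excesses to deficits.

In particular, $\Delta$ is always finite.

▶ **Lemma 1.** *After the first line of `refine`, no length is ever negative and no new excess or deficit vertex appears. Every round lowers the total excess. If $\tau=1$, then $\Delta\ge1$ in every round but the first.*

**Proof.** By (P1), the first line leaves no negative length, and flipping a zero-length arc creates none. By (P2), raising changes the length $\ell$ of $(v,w)$ to $\ell+\min(\Delta,\delta(v))-\min(\Delta,\delta(w))$. This is nonnegative by the triangle inequality. It is zero along a shortest path to a nearest deficit, so the round flips at least one trail. Flipping a trail moves one unit from an excess to a deficit and changes no other value of $e_f$.

If $\tau=1$, the arcs flipped in a round get length one. So the round ends with no zero-length path from an excess to a deficit. ◀

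Let $D$ be the sum of the values $\Delta$ over the raises made so far.

▶ **Lemma 2.** *Every path in $H$ from an excess to a deficit has at least $D/(a+1)$ arcs.*

**Proof.** Let $d(v)$ be the total increase of $p(v)$ in this call. A current excess or deficit has been one in every round. So $d=D$ at the excesses and $d=0$ at the deficits.

Let $(v,w)$ be an arc of $H$. By (P2), its reverse in $G_g$ now has length at least $-a+d(v)-d(w)$. By (P1) and Lemma 1, that length is at most $\tau\le1$. Hence $d(v)-d(w)\le a+1$. Sum this along the path. ◀

▶ **Lemma 3.** *The number of rounds is at most the total excess created by the first line, and so at most the number of arcs that line flips. If $\tau=1$, it is also at most $(a+1)L+1+\beta_g(L)$ for every integer $L\ge1$.*

**Proof.** The first claim follows from Lemma 1. If $\tau=1$, then $D\ge(a+1)L$ after $(a+1)L+1$ rounds. By Lemma 2, the reverses of the paths in $(\ast)$ then form an $L$-bundle of $G_g$. So at most $\beta_g(L)$ units of excess remain, and each further round removes at least one. ◀

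### 3.1 Implementing a Round

▶ **Lemma 4.** *A call with $R$ rounds takes $O((R+a)m)$ time.*

**Proof.** Applying $(\ast)$ and Lemma 2 just after a raise shows that $D\le(a+1)n$. We therefore run Dijkstra's algorithm with buckets $0,\dots,(a+1)n$, as in Dial [3]. We ignore larger tentative distances and stop on scanning a deficit. A raise then takes $O(m+\Delta)$ time, so all raises together take $O(Rm+an)$.

To augment, grow a trail from an excess by depth-first search, trying each arc at most once in the round.

- If the trail ends at a deficit, flip it and start a new trail at any excess that is not dead.
- Otherwise, extend it by an untried zero-length arc if there is one.
- Otherwise, declare its last vertex *dead* and remove its last arc. If the trail has no arc, start a new one at an excess that is not dead.

The search stops when no new trail can be started, and takes $O(m)$ time. At that point every excess is dead and no deficit is dead. An unflipped zero-length arc out of a dead vertex was tried and later removed, so its head is dead too. Hence no trail of such arcs leads from an excess to a deficit. ◀

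## 4 Scaling and Rounding

Algorithm 2 has integer parameters $k\ge1$ and $J\ge0$. It first solves the problem with toll one for the costs $kc$, by bit scaling. It then rounds the potentials and calls `refine` once with toll zero.

**Algorithm 2** Minimum cost circulation.

```
function MCF(G, k, J)
    f ← ∅, p ← 0
    for j ← J downto 0 do
        p ← 2p
        REFINE(⌈kc/2^j⌉, 1)
    p ← ⌊(p + θ)/k⌋, with θ chosen by Lemma 5
    REFINE(c, 0)
    return f
```

▶ **Lemma 5.** *Suppose that no arc of $G_f$ has negative length for costs $kc$, potentials $p$, and toll one. In $O(m+k)$ time we can find $\theta\in\{0,\dots,k-1\}$ with the following property. For costs $c$, potentials $q=\lfloor(p+\theta)/k\rfloor$, and toll zero, every length is at least $-1$ and at most $|f|/k$ lengths are negative. If $k>n$, none is negative.*

**Proof.** Let $e=(v,w)$. If $e\notin f$, then $p(v)\le p(w)+kc(e)$. Hence $q(v)\le q(w)+c(e)$ for every $\theta$, and the new length is nonnegative.

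If $e\in f$, then $p(v)\ge p(w)-1+kc(e)$, so

$$q(v)\ \ge\ \left\lfloor \frac{p(w)+\theta-1}{k}\right\rfloor+c(e).$$

The floor equals $q(w)$ unless $k$ divides $p(w)+\theta$, in which case it equals $q(w)-1$. So the new length $q(v)-q(w)-c(e)$ is at least $-1$, and it can be negative only for the one $\theta$ congruent to $-p(w)$ modulo $k$.

Charge each arc of $f$ to this value, and choose a least charged $\theta$. It has at most $|f|/k$ charges. At most $n$ values are charged, so it has none if $k>n$. ◀

▶ **Lemma 6.** *Algorithm 2 returns a minimum cost circulation. The first call to `refine` satisfies the assumption of Section 3 with $a=\lceil kC/2^J\rceil$, and every other call satisfies it with $a=1$. The last call starts from a circulation $g$ and makes at most $|g|/k$ rounds, and none if $k>n$.*

**Proof.** In the first call the lengths are the costs $\lceil kc/2^J\rceil\ge-kC/2^J$. Each call in the loop ends with a circulation whose reduced costs $z$ satisfy $z\ge0$ outside $f$ and $z\le1$ on $f$. Passing to the next scale turns $z$ into $2z$ or $2z-1$, so every length is at least $-1$. Lemmas 5 and 3 give the claims about the last call. Optimality follows from Lemma 1 and (P3). ◀

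A call raises each potential by at most $(a+1)n$. With the parameters used below, all numbers therefore have $O(\log(nC))$ bits.

## 5 Special Cases

It remains to choose $k$ and $J$ and to bound the sizes of bundles.

### 5.1 Weighted Bipartite Matching

It costs nothing to allow a limit $F$ on the size of the matching.

▶ **Theorem 7.** *In a bipartite graph with integer weights of absolute value at most $C$, and for $1\le F\le r$, a heaviest matching with at most $F$ edges can be found in $O(\sqrt F\,m\log C)$ time. In particular, WBM can be solved in $O(\sqrt r\,m\log C)$ time.*

**Proof.** Let the sides be $V_1$ and $V_2$. Direct each edge from $V_1$ to $V_2$, with cost equal to minus its weight. Add vertices $s$ and $t$ and the following arcs of cost zero: one from $s$ to each vertex of $V_1$, one from each vertex of $V_2$ to $t$, and $F$ parallel arcs from $t$ to $s$. The resulting graph $G$ has $O(m)$ arcs. Its circulations correspond to the matchings with at most $F$ edges, and each has at most $4F$ arcs.

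Run Algorithm 2 with $k=\lceil\sqrt F\rceil$ and $J=\lceil\log_2C\rceil$.

No path in $G$ has seven arcs, since it would visit $s$ twice. Thus $\beta_\emptyset(7)=0$. Moreover, for any circulation $g$, every seven consecutive arcs of a path in $G_g$ include a reversed arc of $g$. A path with at least $7k$ arcs therefore uses at least $k$ reversed arcs, and so $\beta_g(7k)\le4F/k\le4k$.

Lemmas 3 and 6 now bound the number of rounds in each call.

- The first call has $g=\emptyset$ and $a\le k$. Taking $L=7$ gives at most $7k+8$ rounds.
- Each of the next $J$ calls has $a=1$. Taking $L=7k$ gives at most $18k+1$ rounds.
- The last call makes at most $4F/k\le4k$ rounds.

By Lemma 4, each of these $J+2$ calls takes $O(km)$ time. ◀

### 5.2 Assignment Problems

For IAS, add $2FC+1$ to every weight and apply Theorem 7. Among matchings with at most $F$ edges, a larger one is now always heavier, and the order among those of equal size is unchanged. So the result has $F$ edges whenever that is possible, and is then optimal. The time is $O(\sqrt F\,m\log(FC))$. Taking $F=n/2$ solves AS in $O(\sqrt n\,m\log(nC))$ time.

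### 5.3 Unit Arc and Vertex Capacities

▶ **Theorem 8.** *UMCF can be solved in $O(\lambda m\log(nC))$ time, where*

1. *$\lambda=\sqrt m$ for every graph;*
2. *$\lambda=n^{2/3}$ if there are no parallel arcs;*
3. *$\lambda=\sqrt n$ if every vertex has in-degree or out-degree at most one.*

Unit vertex capacities reduce to case 3 by splitting each vertex into an arc of cost zero.

**Proof.** Take $k=n+1$ and $J=\lceil\log_2(kC)\rceil$. Every call has $a=1$, and the last makes no rounds. By Lemmas 3 and 4 it suffices to show that $\beta_g(L)=O(\lambda)$ for $L=\lceil\lambda\rceil+1$ and every circulation $g$.

In case 1, arc-disjointness gives $\beta_g(L)\le m/L$.

In case 2, consider the union of the paths of a bundle. Let $W_i$ be the set of vertices whose distance from the first vertices, counted in arcs, is $i$. For each $0\le i<L$, every path has an arc from $W_i$ to $W_{i+1}$. For some such $i$ we have $|W_i|+|W_{i+1}|\le2n/L$. Since $G_g$ has at most two arcs from one vertex to another, $\beta_g(L)\le2(n/L)^2$.

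In case 3, reversing a circulation preserves all in-degrees and out-degrees. So a vertex is interior to at most one path of a bundle, and $\beta_g(L)\le n/(L-1)$. ◀

The same count applies to the blocking flow algorithm of [10] as implemented in [9]. There potentials move in units of $\epsilon$ and a residual arc has length $\lfloor c_p/\epsilon\rfloor+1$. Lengths are at least $-1$ when a scale starts, and those of an arc and its reverse sum to 1 or 2. Lemmas 1–4 thus hold with $a=1$ and with $a+2$ in place of $a+1$.

### 5.4 Single Source Shortest Paths

We recover the $O(\sqrt n\,m\log C)$ bound by Goldberg's argument [7], with `refine` handling long chains. It suffices to detect a negative cycle or to make all reduced costs nonnegative, after which Dijkstra's algorithm applies.

Run through the costs $\lceil c/2^j\rceil$ for $j=\lceil\log_2C\rceil,\dots,0$, doubling the potentials between scales. Each scale starts with reduced costs at least $-1$, and a negative cycle at any scale is negative for $c$. Within a scale, add one to each reduced cost and split each vertex into an arc of cost $-1$. Cycle costs are unchanged. Potentials that solve the split graph also solve the scale, by restriction to the heads of the new arcs.

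Now $N\le n$ arcs are negative, each with reduced cost $-1$. The following $O(m)$-time step detects a negative cycle or makes at least $\sqrt N$ of them nonnegative. It makes no other arc negative and takes none below $-1$. Hence $O(\sqrt n)$ steps finish the scale.

Let $Z$ be the subgraph of arcs with nonpositive reduced cost. A negative arc inside a strong component of $Z$ gives a negative cycle. Otherwise, process the components in topological order to compute $h(v)$, the largest number of negative arcs on a path of $Z$ ending at $v$.

Suppose that $h<\sqrt N$ everywhere. Then for some $i$, at least $\sqrt N$ negative arcs have a head with $h=i$. Raise $p$ by one on $\{v:h(v)\ge i\}$. Those arcs enter this set and no arc of $Z$ leaves it, so the step is complete.

Otherwise $Z$ has a path $P$ with at least $\sqrt N$ negative arcs. Temporarily add one to the cost of each negative arc off $P$. Call `refine` with $f=\emptyset$ and $\tau=0$, letting its first line flip all of $P$. This leaves no negative length, which is all that Section 3 needs from that line, and it creates total excess one. After one round, $f$ is a circulation with reduced costs at most zero on $f$ and at least zero elsewhere. If any is negative, $f$ contains a negative cycle. If none is, discard $f$ and undo the temporary change to complete the step.
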